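# Learning Matchgate Circuits is Doubly Exponential in the Number of Hadamard Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-mode fermionic Gaussian circuit with $t$ extra gates can be learned to diamond distance $\varepsilon$ in time $\mathrm{poly}(n,2^t,1/\varepsilon)$, provided each extra gate involves a bounded number of Majorana operators. On qubits this proviso excludes very simple gates, such as a Hadamard in the middle of the chain. We ask what happens without it, and find that the dependence on $t$ becomes doubly exponential.

We give an algorithm that learns any matchgate circuit with $t$ arbitrary two-qubit gates or Pauli rotations in time $(n/\varepsilon)^{2^{O(t)}}$. We also prove that, for $t$ between a constant and $\log n$, any algorithm needs $n^{2^{\Omega(t)}}$ queries, even if all extra gates are Hadamards. With $O(\log n)$ Hadamards the circuits are still classically simulable, but learning them takes $2^{\Omega(n)}$ queries.

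The algorithm applies to any linear combination of a constant number of Gaussian unitaries with polynomially bounded coefficients. It rests on a new norm inequality: for any linear combination of $r$ Gaussian unitaries, the operator norm is at most $(2n+1)^{(r-1)/2}$ times the normalized Frobenius norm. This exponent is optimal.

## 1 Introduction

Nearest-neighbor matchgate circuits are the qubit form of free-fermion, or Gaussian, evolution. They are classically simulable [JM08] and efficiently learnable in diamond distance [ODMZ22, CZ26]. A basic question is how quickly these properties are lost as other gates are added.

For learning, Mele and Herasymenko showed that $t$ non-Gaussian gates of bounded Majorana locality can be compressed onto $O(t)$ modes, and used this to learn the resulting states [MH25]. Iyer [Iye25] and Austin, Morales, and Gorshkov [AMG25] then learned the unitaries themselves. Iyer's algorithm runs in time $\mathrm{poly}(n,2^t,1/\varepsilon)$ whenever the unitary has *Gaussian dimension* $2n-O(t)$. This means that all but $O(t)$ singular values of its Majorana correlation matrix equal $1$.

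Iyer notes that the result transfers, through the Jordan–Wigner transformation, to matchgate circuits with a few local non-matchgates. Locality must here be counted in Majorana operators. A Hadamard on qubit $q$ has Gaussian dimension exactly $2q-1$, so a single Hadamard in the middle of the chain already makes the runtime exponential in $n$. Two-qubit gates between distant qubits can have the same effect.

One might expect this to be a technicality. Classical simulation by Gaussian decomposition handles all such gates at cost $\mathrm{poly}(n,2^t)$ [DBS26]. Clifford circuits with $O(\log n)$ arbitrary single-qubit gates are also efficiently learnable in diamond distance [GL25]. We therefore ask:

> *How hard is it to learn a matchgate circuit with $t$ extra gates that are local on qubits, rather than on Majorana operators?*

We know of no earlier polynomial-time algorithm even for one central Hadamard between two unknown matchgate circuits. The closest results are those of Grewal and Liang, who learn a matchgate circuit composed with a Clifford circuit on one side [GL25], and of Dutt et al., who learn linear combinations of Clifford unitaries with bounded coefficient sum [DJJ+26]. In diamond distance, a bounded coefficient sum cannot suffice by itself: a Grover oracle is a combination of Pauli strings with coefficient sum at most $3$.

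### 1.1 Main Results

Let $\mathcal C(n,t)$ be the set of $n$-qubit unitaries built from any number of Gaussian unitaries and at most $t$ extra gates. An extra gate is an arbitrary unitary on at most two qubits, not necessarily adjacent, or a rotation $e^{i\phi P}$ by a Pauli string $P$ of any weight.

#### Learning

**Theorem 1.1.** *There is an algorithm that, given queries to $U\in\mathcal C(n,t)$, runs in time $(n/\varepsilon)^{2^{O(t)}}\log(1/\delta)$ and with probability at least $1-\delta$ outputs a circuit whose channel is within diamond distance $\varepsilon$ of $U$.*

The algorithm uses only copies of the Choi state of $U$. It is improper: the output circuit uses ancillas and need not lie in $\mathcal C(n,t)$.

#### Hardness

**Theorem 1.2.** *There is a constant $C$ such that the following holds for all integers $1\le m\le n/12$. Distinguishing the identity from a matchgate circuit with at most $C\log_2(2m)$ Hadamard gates, promised to be at the maximal diamond distance $2$ from it, requires*
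$$\frac1{12}\left(\frac{n}{4m}\right)^{m/2}$$
*queries to succeed with probability $2/3$. This holds even with inverse and controlled queries.*

A learner with error below $1$ solves this distinguishing problem. Take $m=\min\{\lfloor 2^{t/C-1}\rfloor,\lfloor n/12\rfloor\}$, and use full tomography when $t$ is large. At small constant error, for large $n$ and an absolute constant $t_0$, we obtain the following picture.

| Extra gates | Time and query complexity |
|---|---|
| $t$ gates of bounded Majorana locality [Iye25] | at most $\mathrm{poly}(n,2^t)$ |
| $t$ arbitrary gates, $t_0\le t\le\log_2 n$ | $n^{2^{\Theta(t)}}$ |
| $t\ge C\log_2 n$ arbitrary gates | $2^{\Theta(n)}$ |

In particular, $\mathcal C(n,t)$ is learnable in polynomial time if and only if $t=O(1)$. No computational assumption is involved.

#### A Norm Inequality

The *Gaussian rank* of an operator is the least number of Gaussian unitaries of which it is a linear combination. For unitaries this is the unitary rank of [DBS26]. Write $\binom m{<r}=\sum_{k<r}\binom mk$ and $\|Q\|_2^2=2^{-n}\operatorname{tr}(Q^\dagger Q)$.

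**Theorem 1.3.** *Every $n$-qubit operator $Q$ of Gaussian rank at most $r$ satisfies*
$$\|Q\|^2\le\binom{2n}{<r}\,\|Q\|_2^2 .$$
*The factor cannot be replaced by anything smaller than $\binom n{<r}$.*

The inequality makes no assumption on the coefficients, so it holds however severely the terms cancel. It also shows that the $n$-qubit multi-controlled $\mathsf Z$ gate has Gaussian rank $\Theta(n)$ (Corollary 3.2).

### 1.2 Technical Overview

Our basic operation splits an operator $X$ into the orthogonal pieces $\frac12(X\pm\gamma(w)X\gamma(v))$, where $\gamma(v)$ and $\gamma(w)$ are rotated Majorana operators. Each piece of a Gaussian unitary is again a multiple of a Gaussian *unitary*, so splitting never raises the Gaussian rank. If one term of $X$ conjugates $\gamma(v)$ to $\gamma(w)$, that term disappears from the minus piece. This gives the recursion familiar from the Sauer–Shelah lemma [Sau72], and with it Theorem 1.3.

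The learner carries out a similar recursion without knowing the terms:

1. It discards the current piece if its Frobenius norm is tiny. By Theorem 1.3, this costs little in operator norm.
2. Otherwise it builds a list of orthogonal matrices. One of them matches a significant term, up to a small error and an error of low rank.
3. For each matrix on the list, it expands the piece in the associated Majorana basis. It keeps the low-order part and recurses on the rest.

Step 2 needs the most work. A few well-chosen splittings isolate one term, much as measurements suppress competing components in stabilizer bootstrapping [CGYZ25]. These splittings depend on unknown vectors in $\mathbb R^{2n}$, so we cannot enumerate them. However, modulo low-rank matrices, their effect on the correlation matrix depends linearly on only $r^2$ numbers. Carathéodory's theorem then reduces the search to $O(r^2)$ real parameters.

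For hardness we reduce from unstructured search, as in the diamond-distance lower bounds for shallow circuits [HLB+24, GL25]. A constant number of Hadamards lets one qubit control a whole layer of phase gates. With $O(\log m)$ Hadamards we can therefore compute a Hamming weight on $2m$ qubits. We use this to raise an amplitude that is typically $O(n^{-1/2})$ to the $m$-th power, while keeping it constant on one hidden input.

### 1.3 Open Questions

Our hard instances are very close to the identity on average, so Theorem 1.2 says nothing about average-case learning.

**Question.** *Can $\mathcal C(n,t)$ be learned in Frobenius distance in time $\mathrm{poly}(n,2^t,1/\varepsilon)$?*

We have not optimized the exponent of our algorithm, which is far larger than the one in Theorem 1.3.

**Question.** *Can unitaries of Gaussian rank $r$ be learned in time $n^{O(r)}\mathrm{poly}(1/\varepsilon)$, with no bound on the coefficients?*

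## 2 Preliminaries

Throughout, $n\ge2$, $N=2n$, and $0<\varepsilon,\delta\le1/2$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Operators on $n$ qubits carry the inner product $\langle X,Y\rangle=2^{-n}\operatorname{tr}(X^\dagger Y)$, whose norm is $\|\cdot\|_2$. Pauli and Hadamard gates are written $\mathsf X,\mathsf Y,\mathsf Z,\mathsf H$. As usual, gates may have continuous parameters and classical linear algebra is treated as exact.

### 2.1 Quantum Information

The diamond distance takes values in $[0,2]$. A unitary with both $1$ and $-1$ as eigenvalues is at distance $2$ from the identity.

**Fact 2.1** (Hybrid argument [BBBV97]). *Let $V$ be a random unitary such that $\mathbb E\,|(V-1)\phi|^2\le\eta^2$ for every unit vector $\phi$, possibly entangled with a reference. Consider an algorithm making $q$ queries, which may be inverse or controlled. Its acceptance probabilities on $V$ and on the identity differ by at most $q\eta$ in expectation.*

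**Fact 2.2** (Linear combinations of unitaries and robust oblivious amplitude amplification [GSLW19]). *Suppose we are given circuits for unitaries $\Gamma_\ell$ and numbers $a_\ell$ such that $\|\sum_\ell a_\ell\Gamma_\ell-U\|\le\xi$ for some unitary $U$. Then we can construct a circuit with ancillas whose channel is within diamond distance $O(\sqrt\xi)$ of $U$. The time needed is polynomial in the input size, $\sum_\ell|a_\ell|$, and $1/\xi$.*

### 2.2 Linear Algebra

If a real square matrix has singular value decomposition $V_A\Sigma V_B^\top$, we call $V_AV_B^\top$ a *polar factor* of it. Polar factors tolerate low-rank errors of any size.

**Proposition 2.3.** *Let $Z=O+L+E$ be a sum of real matrices, where $O$ is orthogonal, $\operatorname{rank}L\le f$, and $\|E\|\le\mu$. Every polar factor $\widehat O$ of $Z$ satisfies $|\widehat Ov-Ov|\le2\mu|v|$ on a subspace of codimension at most $2f$.*

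*Proof.* Take a unit vector $v\in\ker L\cap\ker(L^\top O)$. Then $|Zv-Ov|\le\mu$ and $|Z^\top Ov-v|\le\mu$. With $x=V_A^\top Ov$ and $y=V_B^\top v$, these read $|\Sigma y-x|\le\mu$ and $|\Sigma x-y|\le\mu$. Subtracting gives $|(1+\Sigma)(y-x)|\le2\mu$. Since $\Sigma\succeq0$, we get $|\widehat Ov-Ov|=|y-x|\le2\mu$. ∎

### 2.3 Fermions

The Majorana operators are $\gamma_{2q-1}=\mathsf Z_1\cdots\mathsf Z_{q-1}\mathsf X_q$ and $\gamma_{2q}=\mathsf Z_1\cdots\mathsf Z_{q-1}\mathsf Y_q$. Their ordered products $\gamma_S$, for $S\subseteq[N]$, are the Pauli strings up to phases and form an orthonormal basis. For $v\in\mathbb R^N$ put $\gamma(v)=\sum_av_a\gamma_a$, so that
$$\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2u^\top v.$$

A unitary $G$ is *Gaussian* if there is an orthogonal $O$ with $G\gamma(v)=\gamma(Ov)G$ for all $v$. Every orthogonal $O$ arises in this way. It determines $G$ up to a phase, and a circuit for $G$ can be computed from it in polynomial time. Up to phase, the matchgate circuits are the Gaussian unitaries with $\det O=1$ [JM08].

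A *scaled Gaussian* is an operator $cG$ with $c\in\mathbb C$ and $G$ a Gaussian unitary. It satisfies $\|cG\|=\|cG\|_2=|c|$. If $c\ne0$, we call $O$ its *matrix*. For a unit vector $w$, the operator $\gamma(w)$ is a Gaussian unitary with matrix $-R_w$, where $R_w=1-2ww^\top$. In particular, all Pauli strings are Gaussian.

**Proposition 2.4.** *Every $U\in\mathcal C(n,t)$ can be written as $\sum_{j=1}^rc_jG_j$ with Gaussian unitaries $G_j$, where $r\le16^t$ and $\sum_j|c_j|\le4^t$.*

*Proof.* An extra gate is a combination of at most $16$ Pauli strings. Its coefficient vector has $\ell_2$ norm $1$, hence $\ell_1$ norm at most $4$. Expand every extra gate. ∎

For unit vectors $v,w\in\mathbb R^N$, define linear maps on operators by
$$T_{w,v}X=\gamma(w)X\gamma(v),\qquad \Pi^\pm_{w,v}=\tfrac12(1\pm T_{w,v}).$$
The map $T_{w,v}$ is a self-adjoint involution, so the $\Pi^\pm_{w,v}$ are complementary orthogonal projections.

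**Fact 2.5.** *Let $\mathcal A$ be a product of $\ell$ known maps, each of the form $T_{w,v}$, $\Pi^\pm_{w,v}$, or $X\mapsto\langle\Gamma,X\rangle\Gamma'$ for Gaussian circuits $\Gamma,\Gamma'$. From copies of the Choi state of $U$, one can estimate $\langle U,\mathcal AU\rangle$ to error $\eta$, with failure probability $\delta$, in time $\mathrm{poly}(n,\ell,1/\eta)\log(1/\delta)$.*

Indeed, the Choi correspondence is an isometry, and under it $T_{w,v}$ becomes the unitary $\gamma(w)\otimes\gamma(v)^\top$. Each listed map therefore has an efficient block encoding with normalization $1$, and the Hadamard test applies.

## 3 The Structure of Gaussian Rank

### 3.1 Comparing the Operator and Frobenius Norms

We begin with the effect of one projection on one term.

**Lemma 3.1.** *Let $G$ be a nonzero scaled Gaussian with matrix $O$. Then $T_{w,v}G$ and $\Pi^\pm_{w,v}G$ are scaled Gaussians, and*
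$$\|\Pi^\pm_{w,v}G\|=\tfrac12|w\pm Ov|\,\|G\|.$$
*Whenever one of these operators is nonzero, its matrix agrees with $O$ on $\{v,O^\top w\}^\perp$, and so differs from $O$ by rank at most $2$. The matrix of a nonzero $\Pi^\pm_{w,v}G$ sends $v$ to $\pm w$.*

*Proof.* Since $G\gamma(v)=\gamma(Ov)G$ and $\gamma(w)^2=1$,
$$T_{w,v}G=\gamma(w)\gamma(Ov)G,\qquad\Pi^\pm_{w,v}G=\tfrac12\gamma(w)\gamma(w\pm Ov)G .$$
This gives the first two claims. In each nonzero case the matrix is $R_wR_uO$ for a unit vector $u\in\operatorname{span}(w,Ov)$, which gives the third. Finally, $G'=\Pi^\pm_{w,v}G$ satisfies $T_{w,v}G'=\pm G'$, that is, $G'\gamma(v)=\pm\gamma(w)G'$. ∎

*Proof of Theorem 1.3.* We prove the following statement by induction on $m$:

> If $Q$ is a sum of at most $r$ nonzero scaled Gaussians whose matrices $O_j$ all agree on a subspace $E$ of codimension $m$, then $\|Q\|^2\le\binom m{<r}\|Q\|_2^2$.

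The theorem is the case $m=N$. An empty sum is trivial. If $m=0$, all terms are proportional, so $\|Q\|=\|Q\|_2$.

Otherwise choose a unit vector $v\perp E$, and put $w=O_1v$ and $Q^\pm=\Pi^\pm_{w,v}Q$. For $e\in E$ and every $j$,
$$(O_j^\top w)^\top e=(O_1v)^\top O_1e=0.$$
By Lemma 3.1, the matrices of the nonzero terms of $Q^+$ agree on $E+\mathbb Rv$. The same is true of $Q^-$. Moreover, the first term vanishes in $Q^-$. The inductive hypothesis and Cauchy–Schwarz give
$$\|Q\|\le\binom{m-1}{<r}^{1/2}\|Q^+\|_2+\binom{m-1}{<r-1}^{1/2}\|Q^-\|_2\le\binom m{<r}^{1/2}\|Q\|_2 ,$$
where the last step uses Pascal's rule and $\|Q^+\|_2^2+\|Q^-\|_2^2=\|Q\|_2^2$.

For sharpness, take $Q=\sum_{S\subseteq[n],\,|S|<r}\prod_{q\in S}\mathsf Z_q$. Then $\|Q\|=\|Q\|_2^2=\binom n{<r}$. By symmetry, $Q=p(A)$ for $A=\sum_q\mathsf Z_q$ and a polynomial $p$ of degree less than $r$. As $\eta\to0$, the operators $p\big((e^{i\eta A}-1)/(i\eta)\big)$ converge to $Q$. Each is a combination of the $r$ Gaussian unitaries $e^{ik\eta A}$ with $0\le k<r$. ∎

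**Corollary 3.2.** *The Gaussian rank of $1-2|1^n\rangle\langle1^n|$ lies between $n/5$ and $n+1$.*

*Proof.* The gate is a function of the Hamming weight, so Fourier expansion modulo $n+1$ gives the upper bound. If its rank is $r\le n$, then $|1^n\rangle\langle1^n|$ has rank at most $r+1$. Theorem 1.3 gives $2^n\le\binom{2n}{<r+1}\le2^{2nh_2(r/2n)}$, where $h_2$ is the binary entropy. Since $h_2(1/10)<1/2$, we get $r>n/5$. ∎

Lower bounds on the Gaussian rank of *states*, such as [WWLL26, Rea26], do not yield this through the fermionic Choi state. That state is a superposition of only two Gaussian states.

### 3.2 Correlation Matrices Modulo Low Rank

For two operators define the $N\times N$ matrix
$$M(X,Y)_{ab}=\langle X,\gamma_aY\gamma_b\rangle .$$
The correlation matrix of [Iye25] is $M(U,U)$. The next proposition is a form of Wick's theorem that remains valid for orthogonal Gaussians.

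**Proposition 3.3.** *Let $F,G$ be nonzero scaled Gaussians with matrices $P,O$. Then*
$$M(F,G)(1+P^\top O)=2\langle F,G\rangle\,O .$$
*If $\dim\ker(1+P^\top O)\ge3$, then $M(F,G)=0$.*

*Proof.* Write $M=M(F,G)$. For real vectors $u,v$ we have $u^\top Mv=\langle F,\gamma(u)\gamma(Ov)G\rangle$. Cyclicity of the trace and the identity $\gamma(P^\top Ov)F^\dagger=F^\dagger\gamma(Ov)$ give $u^\top MP^\top Ov=\langle F,\gamma(Ov)\gamma(u)G\rangle$. Adding these proves the first claim.

For the second, fix $a,b$ and choose a unit vector $z$ in the kernel with $z\perp e_b$ and $Oz\perp e_a$. Since $Pz=-Oz$, the map $T_{Oz,z}$ sends $F$ to $-F$. It fixes $\gamma_aG\gamma_b$. These two operators are therefore orthogonal. ∎

Consequently, a linear relation among overlaps lifts to one among correlation matrices, up to low rank.

**Lemma 3.4.** *Let $P,O$ be orthogonal, and let $F_1,\dots,F_s,G_1,\dots,G_s$ be scaled Gaussians. Suppose the matrix of each nonzero $F_k$ differs from $P$ by rank at most $d$, and likewise for $G_k$ and $O$. If $\sum_k\beta_k\langle F_k,G_k\rangle=0$, then $\Delta=\sum_k\beta_kM(F_k,G_k)$ has rank at most $3sd+2d+2$.*

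*Proof.* Discard the terms in which $F_k$ or $G_k$ is zero, and let $P_k,O_k$ be the remaining matrices. Each $P_k^\top O_k-P^\top O$ has rank at most $2d$. If $\dim\ker(1+P^\top O)\ge2d+3$, then every $M(F_k,G_k)$ vanishes by Proposition 3.3.

Otherwise, the same proposition gives
$$M(F_k,G_k)(1+P^\top O)=2\langle F_k,G_k\rangle O+L_k,\qquad\operatorname{rank}L_k\le3d .$$
So $\Delta(1+P^\top O)$ has rank at most $3sd$. The second factor has nullity at most $2d+2$, and the bound follows. ∎

### 3.3 Isolating and Removing a Term

The next lemma shows that a few projections expose one term in the correlation matrix. It requires no separation between the terms.

**Lemma 3.5.** *Let $X=X_1+\dots+X_r\ne0$ be a sum of scaled Gaussians, and let $0<\rho<1$. There are an index $j$ and a product $\mathcal A$ of at most $r-1$ projections of the form $\Pi^-_{w,e_b}$ such that $Y=\mathcal AX$ satisfies*
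$$\|Y\|_2\ge\rho^{r-1}\|X\|_2,\qquad\|\mathcal AX_j\|\ge\frac{\|Y\|_2}{r},\qquad\left\|\frac{M(Y,Y)}{\|Y\|_2^2}-O\right\|\le2N\rho,$$
*where $O$ is the matrix of $\mathcal AX_j$.*

*Proof.* Start with $\mathcal A=1$ and repeat the following step. Let $j$ maximize $\|\mathcal AX_j\|$, and let $O$ be the matrix of $\mathcal AX_j$. If $\|\Pi^-_{Oe_b,e_b}Y\|_2\ge\rho\|Y\|_2$ for some $b$, replace $\mathcal A$ by $\Pi^-_{Oe_b,e_b}\mathcal A$. Otherwise stop.

Each replacement annihilates a nonzero term and leaves $Y\ne0$, so there are at most $r-1$ replacements. This gives the first inequality. The second is the triangle inequality.

On stopping, $\|Y\gamma_b-\gamma(Oe_b)Y\|_2\le2\rho\|Y\|_2$ for every $b$. Hence the real number $M(Y,Y)_{ab}$ is within $2\rho\|Y\|_2^2$ of
$$\operatorname{Re}\langle Y,\gamma_a\gamma(Oe_b)Y\rangle=O_{ab}\|Y\|_2^2 .$$
The operator norm of an $N\times N$ matrix is at most $N$ times its largest entry in absolute value, which gives the third inequality. ∎

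We now show how to remove a term whose matrix is known only up to low rank. Fix an orthogonal matrix $\widehat O$, a Gaussian unitary $\widehat G$ with that matrix, and an integer $h\ge1$. Write $\Pi_a^\pm=\Pi^\pm_{\widehat Oe_a,e_a}$. For $S\subseteq[N]$ define $\Gamma_S$, and for $|S|=h$ define $\mathcal P_S$, by
$$\Gamma_S=\begin{cases}\widehat G\gamma_S&|S|\text{ even},\\ \widehat G\gamma_{[N]\setminus S}&|S|\text{ odd},\end{cases}\qquad\qquad\mathcal P_S=\prod_{a\in S}\Pi_a^-\prod_{a\notin S,\ a<\max S}\Pi_a^+ .$$

**Lemma 3.6.** *Every operator $X$ satisfies*
$$X=\sum_{|S|<h}\langle\Gamma_S,X\rangle\,\Gamma_S+\sum_{|S|=h}\mathcal P_SX. \tag{1}$$
*Suppose further that $G$ is a nonzero scaled Gaussian with matrix $O$, and that $|\widehat Ov-Ov|\le2\mu|v|$ on a subspace of codimension less than $h$. Then $\|\mathcal P_SG\|\le\mu\|G\|$ whenever $|S|=h$.*

*Proof.* The $\Gamma_S$ form an orthonormal basis. Since $\gamma_a\gamma_S\gamma_a=(-1)^{|S\setminus\{a\}|}\gamma_S$, the map $T_{\widehat Oe_a,e_a}$ negates $\Gamma_S$ if $a\in S$ and fixes it otherwise. So the $\Pi_a^\pm$ commute, and $\mathcal P_S$ projects onto the span of those $\Gamma_{S'}$ for which the $h$ smallest elements of $S'$ form $S$. This proves (1).

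For the second claim, the given subspace contains a unit vector $v$ supported on $S$. Every $Y$ in the range of $\mathcal P_S$ satisfies $\gamma(\widehat Oe_a)Y=-Y\gamma_a$ for $a\in S$. By linearity, $\gamma(\widehat Ov)Y=-Y\gamma(v)$. Thus the range of $\mathcal P_S$ lies in that of $\Pi^-_{\widehat Ov,v}$. Lemma 3.1 now gives
$$\|\mathcal P_SG\|=\|\mathcal P_SG\|_2\le\|\Pi^-_{\widehat Ov,v}G\|_2\le\mu\|G\| .\qquad∎$$

## 4 Hardness of Identity Testing

In this section, the *cost* of a unitary is the number of Hadamard gates needed to implement it exactly, up to phase, when matchgates are free. No clean ancillas are used. A *star gate* is a diagonal unitary of the form
$$|y\rangle\mapsto\exp\Big(i\,y_c\sum_{j\ne c}\phi_jy_j\Big)|y\rangle,\qquad y\in\{0,1\}^n .$$

**Lemma 4.1.** *Pauli rotations, gates on at most three qubits, and star gates all have cost $O(1)$.*

*Proof.* Let $P$ be a Pauli string proportional to $\gamma_S$, with $S\neq\emptyset$. Suppose first that $|S|=2q-1$. Since $\mathsf X_q$ is proportional to $\gamma_1\cdots\gamma_{2q-1}$, a matchgate circuit implementing a signed permutation conjugates $\mathsf X_q$ to $\pm P$. As $e^{i\phi\mathsf X_q}=\mathsf H_qe^{i\phi\mathsf Z_q}\mathsf H_q$, the cost of $e^{i\phi P}$ is at most $2$.

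If $|S|$ is even, pick $a\in S$. Then $e^{i\pi\gamma_a/4}Pe^{-i\pi\gamma_a/4}=i\gamma_aP$ has odd degree, so the cost is at most $6$.

A gate on three qubits is a product of $O(1)$ Pauli rotations. So is the fan-out gate
$$\exp\Big(\tfrac{i\pi}4(1-\mathsf Z_c)\big(1-\textstyle\prod_{j\ne c}\mathsf X_j\big)\Big).$$
It conjugates the free gate $\exp(i\sum_{j\ne c}\phi_j\mathsf Z_j/4)$ to $\exp(i\mathsf Z_c\sum_{j\ne c}\phi_j\mathsf Z_j/4)$. This is the star gate up to free $\mathsf Z$ rotations. ∎

Fix $1\le m\le n/12$. Divide the qubits into three consecutive registers:

- a *probe* of $2m$ qubits;
- a *counter* of $b=\lceil\log_2(2m+1)\rceil\le2m$ qubits;
- a *data* register of $d=n-2m-b\ge2n/3$ qubits.

Let $F$ add the Hamming weight of the probe to the counter, modulo $2^b$. Let $|\mathbf 0\rangle$ be the all-zero state of the probe and counter, and put $R=1-2|\mathbf 0\rangle\langle\mathbf 0|$. The next lemma uses counting in the Fourier basis, as in [Dra00, HŠ05].

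**Lemma 4.2.** *Both $F$ and $R$ have cost $O(b)$.*

*Proof.* The Fourier transform on the counter uses $O(b)$ Hadamards, star gates, and swaps. In the Fourier basis, $F$ multiplies by $\exp(2\pi ik\sum_jy_j/2^b)$, where $y$ is the probe string and $k$ is the counter value. This is one star gate for each bit of $k$.

Let $P_1$ project onto counter value $0$, and let $P_2=F^\dagger P_1F$. Both are diagonal, and $P_1P_2=|\mathbf 0\rangle\langle\mathbf 0|$ because $2^b>2m$. Choose one data qubit. Let $C_1$ apply $\mathsf X$ to it conditioned on $P_1$, and let $C_2$ apply $\mathsf Z$ to it conditioned on $P_2$. Then
$$(C_1C_2)^2=1-2P_1P_2=R.$$
A NOT gate with $b$ controls takes $O(b)$ Toffoli gates if one can borrow $b-2$ qubits in an arbitrary state [BBC+95, Lemma 7.2]. We borrow them from the probe. Hence $C_1$ and $C_2$ have cost $O(b)$. ∎

*Proof of Theorem 1.2.* Choose $\lambda\in(0,\pi/2)$ with $\sin^m\lambda=1/\sqrt2$. Let $J_\pm$ be a layer of matchgates sending $|00\rangle$ to $(|00\rangle\pm|11\rangle)/\sqrt2$ on each of the $m$ disjoint adjacent pairs of probe qubits. Let $\hat k$ be the diagonal operator giving the counter value. For $x\in\{\pm1\}^d$ define
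$$V_x=\exp\Big(i\hat k\,\frac\lambda d\sum_{j\in\text{data}}x_j\mathsf Z_j\Big),\qquad W_x=J_-^\dagger F^\dagger V_xFJ_+,\qquad U_x=(R\,W_x^\dagger R\,W_x)^2 .$$
Up to $\mathsf Z$ rotations, $V_x$ is a product of $b$ star gates. By Lemmas 4.1 and 4.2, $U_x$ has cost $O(b)=O(\log 2m)$.

These operators are block diagonal in the computational basis of the data register. Consider the block in which the data qubits have $\mathsf Z$ eigenvalues $z\in\{\pm1\}^d$, and put $\theta=\lambda\,x^\top z/d$. In this block,
$$\langle\mathbf 0|W_x|\mathbf 0\rangle=\Big(\frac{1-e^{2i\theta}}2\Big)^m .$$
Write its modulus as $\cos\alpha=|\sin\theta|^m$, with $\alpha\in[\pi/4,\pi/2]$.

The operators $R$ and $W_x^\dagger RW_x$ reflect along unit vectors with overlap $\cos\alpha$. Their product rotates a plane by $2\alpha$ and fixes its complement. So this block of $U_x$ has eigenvalues $e^{\pm4i\alpha}$ and $1$.

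When $z=x$ we have $\alpha=\pi/4$. Thus $U_x$ has both $-1$ and $1$ as eigenvalues, and its diamond distance from the identity is $2$.

For general $z$, the block of $U_x-1$ has norm $2|\sin2\alpha|\le4|\sin\theta|^m$. This bound holds for every state of the probe and counter. For uniformly random $x$,
$$\mathbb E\,(x^\top z)^{2m}\le(2m-1)!!\,d^m\le(md)^m.$$
Decomposing any unit vector $\phi$ into blocks, we get
$$\mathbb E\,|(U_x-1)\phi|^2\le16\Big(\frac\pi{2d}\Big)^{2m}(md)^m\le16\Big(\frac{4m}n\Big)^m .$$
By Fact 2.1, a $q$-query algorithm that is correct with probability $2/3$ must satisfy $4q(4m/n)^{m/2}\ge1/3$. ∎

The hardness does not depend on violating fermionic parity. The substitution $\gamma_a\mapsto i\gamma_a\gamma_{2n+1}$ embeds our circuits in the parity-preserving operators on $n+1$ modes, and it is unitarily equivalent to adding an idle qubit. It fixes matchgates and turns $e^{i\phi\mathsf X_q}$ into a matchgate conjugate of $e^{\pm i\phi\mathsf Z_1\cdots\mathsf Z_q}$. The same lower bound therefore holds with these parity rotations in place of Hadamards.

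## 5 Learning Algorithm

Throughout this section, $U=\sum_{j=1}^rc_jG_j$ is unitary, the $G_j$ are unknown Gaussian unitaries, and $\sum_j|c_j|\le B$. The learner knows $r$ and $B$. For a small absolute constant $c$, set
$$h=125r^5,\qquad D=7r^2,\qquad K=\binom N{<r}^{1/2},\qquad\xi=c\varepsilon^2,\qquad\rho=\frac{\xi}{2BKN^{hD}} .$$
Since $B\ge1$, these choices ensure that $B\le1/\rho$, $r\le1/\rho$, and $4N\rho\le\sqrt\rho$.

A *piece* is an operator $X=\mathcal PU$, where $\mathcal P$ is a known product of projections $\Pi^\pm_{w,v}$. Its *terms* are $X_j=\mathcal P(c_jG_j)$. By Lemma 3.1 the terms are scaled Gaussians, whichever projections were chosen. Also $\|X\|_2\le1$.

A *word* is a product of at most $r-1$ maps $T_{e_a,e_b}$, including the empty product. There are at most $N^{2r}$ words.

> **Algorithm 1: Candidates$(X)$**
>
> **Input:** A piece $X$.
> **Output:** A list of orthogonal matrices.
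>
> 1. Set $s=2r^2+1$ and $\Lambda=N^r\rho^{-2r}$.
> 2. For every pair of words $\mathcal T,\mathcal T'$, estimate $\operatorname{Re}M(\mathcal TX,\mathcal T'X)$ entrywise to error $\rho/(s\Lambda)$, using Fact 2.5.
> 3. Form every linear combination of at most $s$ of these estimates with coefficients in $[-\Lambda,\Lambda]\cap(\rho/s)\mathbb Z$.
> 4. Return a polar factor of each combination.

The list has $(N/\rho)^{O(r^3)}$ entries.

**Lemma 5.1.** *Suppose $\|X\|_2\ge\rho$ and the estimates in Algorithm 1 meet their error bounds. Then there are an index $j$ and a matrix $\widehat O$ on the list such that $\|X_j\|\ge\rho^{r+1}$ and*
$$\|\mathcal P_SX_j\|\le\sqrt\rho\,\|X_j\|\qquad\text{whenever }|S|=h,$$
*where $\mathcal P_S$ is defined from $\widehat O$ as in Lemma 3.6.*

*Proof.* Take $\mathcal A$, $Y$, and $j$ from Lemma 3.5. Then $\|Y\|_2\ge\rho^r$, and
$$\|X_j\|\ge\|\mathcal AX_j\|\ge\rho^r/r\ge\rho^{r+1}.$$

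For linear maps $\mathcal B,\mathcal B'$ on operators, put
$$\alpha(\mathcal B,\mathcal B')=\big(\langle\mathcal BX_i,\mathcal B'X_l\rangle\big)_{i,l\in[r]}\in\mathbb C^{r^2}\cong\mathbb R^{2r^2}.$$
Each factor of $\mathcal A$ has the form $\frac12(1-\sum_aw_aT_{e_a,e_b})$, whose coefficients have $\ell_1$ norm at most $\sqrt N$. So $\mathcal A$ is a real combination of words with $\ell_1$ norm at most $N^{r/2}$. It follows that $\alpha(\mathcal A,\mathcal A)/\|Y\|_2^2$ lies in the convex hull of the vectors $\pm\Lambda\,\alpha(\mathcal T,\mathcal T')$. By Carathéodory's theorem, there are words $\mathcal T_k,\mathcal T_k'$ and real numbers $\beta_k$ with $\sum_k|\beta_k|\le\Lambda$ such that
$$\frac{\alpha(\mathcal A,\mathcal A)}{\|Y\|_2^2}=\sum_{k=1}^s\beta_k\,\alpha(\mathcal T_k,\mathcal T_k'). \tag{2}$$

Fix $i,l$ with $X_i,X_l\ne0$. By Lemma 3.1, applying $\mathcal A$ or a word to a term either annihilates it or changes its matrix by rank at most $2r$. Coordinate $(i,l)$ of (2) is therefore a relation to which Lemma 3.4 applies, with $s+1$ summands and $d=2r$. The resulting rank bound is $12r^3+16r+2\le30r^3$.

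Sum over $i,l$ and take real parts, which at most doubles the rank. We find that
$$\sum_k\beta_k\operatorname{Re}M(\mathcal T_kX,\mathcal T'_kX)-\frac{M(Y,Y)}{\|Y\|_2^2}$$
has rank at most $60r^5$.

By Lemma 3.5, $M(Y,Y)/\|Y\|_2^2$ is within $2N\rho$ of the matrix of $\mathcal AX_j$. That matrix differs from the matrix $O_j$ of $X_j$ by rank at most $2r$. The entries of each $M(\mathcal T_kX,\mathcal T_k'X)$ have modulus at most $1$. So rounding the $\beta_k$ toward zero onto the grid changes the sum by at most $N\rho$ in operator norm. Substituting the estimates changes it by at most another $N\rho$.

Step 3 therefore forms a real matrix
$$Z=O_j+L+E,\qquad\operatorname{rank}L\le62r^5,\qquad\|E\|\le4N\rho .$$
By Proposition 2.3, its polar factor satisfies $|\widehat Ov-O_jv|\le8N\rho|v|$ on a subspace of codimension at most $124r^5<h$. Apply Lemma 3.6 with $\mu=4N\rho\le\sqrt\rho$. ∎

The learner does not know which candidate is correct, so it tries all of them.

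> **Algorithm 2: Learning unitaries of low Gaussian rank**
>
> **Input:** Copies of the Choi state of $U$, and the parameters $r,B,\varepsilon,\delta$.
> **Promise:** $U=\sum_{j=1}^rc_jG_j$ with $\sum_j|c_j|\le B$.
> **Output:** A circuit within diamond distance $\varepsilon$ of $U$.
>
> **Procedure Expand$(X,i)$**, for a piece $X$ at depth $i$:
>
> 1. Estimate $\|X\|_2^2$ to error $\rho^2$. If the estimate is at most $2\rho^2$, *discard* $X$ and return the empty sum.
> 2. If $i=D$, return FAIL.
> 3. For each $\widehat O$ in Candidates$(X)$, call Expand$(\mathcal P_SX,i+1)$ for every $S$ of size $h$. If none of the calls for this $\widehat O$ fails, return the sum of their outputs and $\sum_{|S|<h}\langle\Gamma_S,X\rangle\Gamma_S$, leaving the coefficients unevaluated.
> 4. Return FAIL.
>
> **Main routine:** Run Expand$(U,0)$ to obtain a sum $\sum_\ell a_\ell\Gamma_\ell$. Estimate the $a_\ell$ up to a common phase, and apply Fact 2.2.

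**Theorem 5.2.** *With probability at least $1-\delta$, Algorithm 2 outputs a circuit whose channel is within diamond distance $\varepsilon$ of $U$. It runs in time $(nB/\varepsilon)^{O(r^{12})}\log(1/\delta)$.*

*Proof.* Assume for now that every estimate meets its error bound. Then a discarded piece has $\|X\|_2\le2\rho$, and any other piece has $\|X\|_2>\rho$.

*The root call does not fail.* Call the root *good*. At each good call that reaches step 3, fix a pair $(j,\widehat O)$ from Lemma 5.1. Say that the call *selects* $j$, and call its children for this $\widehat O$ good.

Along a path of good calls no term increases in norm, and each selection of $j$ multiplies $\|X_j\|$ by at most $\sqrt\rho$. Initially $\|X_j\|\le B\le\rho^{-1}$. Selecting $j$ requires $\|X_j\|\ge\rho^{r+1}$. So each index is selected at most $2r+5\le7r$ times along the path.

If such a path reaches depth $D=7r^2$, every index has been selected $7r$ times. Then
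$$\|X\|_2\le r\rho^{7r/2-1}<\rho,$$
so the piece is discarded. By induction from depth $D$ upward, no good call fails.

*Any returned sum is accurate.* The algorithm may accept candidates other than those fixed above, so we argue for an arbitrary accepted tree. Identity (1) holds for every $\widehat O$. Hence $U-\sum_\ell a_\ell\Gamma_\ell$ is exactly the sum of the pieces discarded in that tree. There are at most $N^{hD}$ of them, and each has Gaussian rank at most $r$. Theorem 1.3 gives
$$\Big\|U-\sum_\ell a_\ell\Gamma_\ell\Big\|\le N^{hD}\cdot2K\rho\le\xi .$$

*The coefficients can be estimated.* Let $p\le2N^{hD}$ be the number of summands. Each coefficient has the form $a_\ell=\langle\Gamma_\ell,\mathcal P_\ell U\rangle$ for a known product $\mathcal P_\ell$ of projections, so $|a_\ell|\le1$. The last display gives $\max_\ell|a_\ell|\ge1/(2p)$. Fact 2.5 applies to every product
$$\overline{a_k}\,a_\ell=\langle U,\mathcal P_k^\dagger\Gamma_k\rangle\langle\Gamma_\ell,\mathcal P_\ell U\rangle .$$
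Estimate these to error a sufficiently small constant times $\xi/p^3$. Choose $k$ with the largest estimate of $|a_k|^2$, and divide the estimates of $\overline{a_k}a_\ell$ by its square root. The resulting numbers $\tilde a_\ell$ satisfy $\sum_\ell|\tilde a_\ell-e^{i\varphi}a_\ell|\le\xi$, where $e^{i\varphi}=\overline{a_k}/|a_k|$. Thus
$$\Big\|\sum_\ell\tilde a_\ell\Gamma_\ell-e^{i\varphi}U\Big\|\le2\xi .$$
For $c$ small enough, Fact 2.2 yields a circuit with diamond error at most $\varepsilon$.

*Runtime.* Each call makes at most $(N/\rho)^{O(r^3)}N^h$ recursive calls, and the depth is $O(r^2)$. Every piece is specified by at most $DN$ projections. The required precisions are $(\rho/N)^{O(r)}$. Since $1/\rho=O(B/\varepsilon^2)\cdot N^{O(r^7)}$, the total number of estimates and the cost of each, at constant failure probability, are at most $(nB/\varepsilon)^{O(r^{12})}$. Give each estimate failure probability $\delta$ divided by this bound on their number. A union bound completes the proof. ∎

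Theorem 1.1 follows from Theorem 5.2 and Proposition 2.4, with $r=16^t$ and $B=4^t$.
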